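# When Is a Local Reading Enough? Sharp Snapshot Thresholds for Gaussian Fields in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that surveys its surroundings acts on older data than one that reads only its own sensor. For a Gaussian field on a line, Moeller and Krishnamachari showed that the survey is worthwhile exactly when $vT>2\ell_s$, where $v$ is the propagation speed, $T$ the coherence time, and $\ell_s$ the correlation length. How far can the factor two be lowered? We answer this question in $\mathbb R^d$, keeping their separable Gaussian field, uncoupled squared loss, and synchronized snapshots. For exponential covariance and exponential decision weights, the exact factor is $2/c_d$, where $c_d=\sqrt\pi\,\Gamma(\frac{d+1}2)/\Gamma(\frac d2)$. It equals $4/\pi$ in the plane and $1$ in space. The same factor holds for mixtures of exponential covariances with initial slope $-1/\ell_s$ and for weights that are mixtures of centered Gaussians. With exponential covariance and arbitrary nonnegative weights, the factor falls to $2/(c_d+d/c_d)$ and no further. We also prove that broadening exponential weights never shrinks the optimal radius, for every isotropic covariance with a spectral density and every delay function. An example shows that this monotonicity fails on finite graphs.

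## 1 Introduction

Before choosing how far an agent should look, a designer needs to know whether it should look outward at all. Moeller and Krishnamachari [1] settle this for agents on a line who track a weighted average of a changing field. Their calculation rests on the spatial Markov property: two endpoint values summarize what an interval says about its exterior. Most deployments occupy a plane or a volume, where that shortcut is unavailable.

**A ring-of-sensors example.** Let readings have unit variance and correlation $e^{-\rho/\ell_s}$ at distance $\rho$. Suppose the target is so broad an average that all nearby readings have essentially the same covariance with it. Among combinations of readings whose weights sum to one, predictive value is then inversely proportional to variance.

On a line, the mean of the two readings at distance $r$ has variance about $1-r/\ell_s$. Waiting for them multiplies their value by about $1-2r/(vT)$, so they beat the local reading when $vT>2\ell_s$. In the plane, the agent can average over a circle, whose mean chord is $4r/\pi$. This wins when $vT>(\pi/2)\ell_s\approx1.57\ell_s$. Signed combinations of readings inside the disk do better still. We will show that they win when $vT>(4/\pi)\ell_s\approx1.27\ell_s$.

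Such examples give only sufficient conditions. A matching lower bound on regret must cover every rule, every radius, and targets of finite reach.

Our results concern Gaussian fields with a single coherence time, synchronized snapshots, and uncoupled squared loss. They answer three questions.

1. **When does looking outward pay in dimension $d$?** With delay $r/v$, a covariance that is a mixture of exponentials, and weights that are a mixture of centered Gaussians, some positive radius beats the local reading if and only if $vT>2\ell_s/c_d$ (Theorem 2). The threshold in [1] is the case $d=1$ with exponential covariance and weights. For the same model in three dimensions, we also compute the whole gain curve and characterize the unique optimal radius.

2. **How much can a different decision lower the threshold?** For exponential covariance, the local reading is optimal for every nonnegative weighting if and only if $vT\le2\ell_s/(c_d+d/c_d)$ (Theorem 3). On the line, the factor two can thus be halved and no more.

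3. **Does a broader decision always call for a wider view?** For exponential weights, the optimal radius is nondecreasing in the reach for every isotropic covariance with a spectral density and every delay function (Corollary 1). In the finite-graph model of [1], by contrast, tripling the reach can move the optimum from one hop to zero (Proposition 1).

The main step compares the value of a ball for a given decision with a quantity that does not involve the decision. For exponential covariance, this quantity is Leinster's *magnitude* of the ball [2]. The constant $c_d$ and an exponential bound on magnitude are known from metric geometry [3–5]. We contribute the comparison, an inequality for off-center targets, and the thresholds that follow.

Section 2 sets up the model, Section 3 proves the comparison, and Section 4 derives the thresholds. Section 5 evaluates the formulas. Sections 6 and 7 cover earlier work and limitations. Two calculations appear in the appendices.

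## 2 Model and observations

### 2.1 The field and the desired action

Let $\theta(z,t)$, $z\in\mathbb R^d$, be a centered Gaussian field with
$$\mathbb E[\theta(z,t)\theta(y,t')]=C(z-y)\,e^{-|t-t'|/T},\qquad C(z)=\int e^{i\xi\cdot z}\,S(d\xi).$$
Throughout, $S$ is a rotation-invariant probability measure with a density. We call $C$ an *exponential mixture* if
$$C(z)=\int e^{-\kappa|z|}\,\Pi(d\kappa),\qquad \frac1{\ell_s}=\int\kappa\,\Pi(d\kappa)<\infty, \tag{1}$$
for a probability measure $\Pi$ on $(0,\infty)$. Examples are $e^{-|z|/\ell_s}$ and the power laws $(1+|z|/(b\ell_s))^{-b}$, $b>0$.

By stationarity, it suffices to consider the agent at the origin. Under squared loss, it tracks
$$x^\star_t=\int w(z)\theta(z,t)\,dz,$$
where the kernel $w$ is real and integrable and $\operatorname{Var}(x_t^\star)>0$. Write $\hat w(\xi)=\int e^{i\xi\cdot z}w(z)\,dz$, and likewise for measures. We call $w$ a *Gaussian mixture* if
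$$\hat w(\xi)=\int e^{-s|\xi|^2}\,\alpha(ds) \tag{2}$$
for a probability measure $\alpha$ on $(0,\infty)$.

The exponential kernel of reach $\ell$ is the probability density $w_\ell\propto e^{-|z|/\ell}$. Its transform is $(1+\ell^2|\xi|^2)^{-(d+1)/2}$. It therefore satisfies (2), with $\alpha$ the gamma law of shape $(d+1)/2$ and scale $\ell^2$.

### 2.2 The value of a snapshot

At radius $r$, the agent sees the field on the closed ball $B_r$ at time $t-\tau(r)$, where $\tau\ge0$ and $\tau(0)=0$. It may use any square-integrable rule. By Gaussianity, the best rule is the orthogonal projection of $x_t^\star$ onto the closed span of the readings.

Suppress time and put $h(z)=\operatorname{Cov}(x^\star,\theta(z))=(w*C)(z)$. For continuous $f$, define
$$N_r(f)=\sup\Big\{\Big|\int f\,d\mu\Big|:\ \iint C(z-y)\,\mu(dz)\mu(dy)\le1\Big\}, \tag{3}$$
where $\mu$ ranges over finite signed measures on $B_r$. A fresh ball explains the variance
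$$V(r)=N_r(h)^2,\qquad V(0)=h(0)^2 .$$

Delay multiplies $h$ by $e^{-\tau/T}$ and leaves the covariance of the readings unchanged. If $R_\infty$ is the loss without observations, the regret is therefore
$$R(r)=R_\infty[1-G(r)],\qquad G(r)=e^{-2\tau(r)/T}\frac{V(r)}{\operatorname{Var}(x^\star)}. \tag{4}$$
This is the composition law of [1,6]. An upper bound on $G$ is a lower bound on regret. We say that *looking outward pays* if $G(r)>G(0)$ for some $r>0$.

We also use the decision-free quantity
$$m(r)=N_r(1)^2\in[1,\infty].$$
Its reciprocal is the infimum of the variances of combinations of readings with total weight one. For $C(z)=e^{-|z|}$, it is the magnitude of $B_r$ [5, Eq. (1.1)].

### 2.3 What a ball reveals

The map $\theta(z)\mapsto e^{i\xi\cdot z}$ extends to a real-linear isometry into $L^2(S)$ that sends $x^\star$ to $\hat w$. Let $\mathcal H_r$ be the closed real span of $\{e^{i\xi\cdot z}:|z|\le r\}$. Then $V(r)$ is the squared norm of the projection of $\hat w$ onto $\mathcal H_r$. Let $\mathcal C_r$ be the closed real span of $\{\cos(\rho|\xi|):0\le\rho\le r\}$.

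**Lemma 1 (Wave statistics).** *For $0\le\rho\le r$ and every unit vector $e$, the functions*
$$\cos(\rho|\xi|)\qquad\text{and}\qquad i(e\cdot\xi)\frac{\sin(\rho|\xi|)}{|\xi|} \tag{5}$$
*belong to $\mathcal H_r$. If $w$ is radial, the projections of $\hat w$ onto $\mathcal H_r$ and $\mathcal C_r$ coincide.*

*Proof.* The case $r=0$ is immediate. By finite propagation speed for the wave equation, both functions in (5) are transforms of real distributions supported in $B_\rho$. Let $\varphi$ be a smooth probability density supported in $B_1$. Multiplying by $\hat\varphi(\varepsilon\xi)$ gives transforms of smooth functions supported in $B_{\rho+\varepsilon}$. These lie in $\mathcal H_r$ when $\rho+\varepsilon\le r$. Bounded convergence as $\varepsilon\to0$ proves membership for $\rho<r$, and letting $\rho\uparrow r$ gives the endpoint.

Averaging over rotations is the orthogonal projection onto radial functions. It maps $e^{i\xi\cdot z}$ to $\mathbb E\cos(|\xi|\,U\cdot z)$, where $U$ is uniform on the unit sphere. It therefore maps $\mathcal H_r$ into $\mathcal C_r$. The residual of $\hat w$ after projection onto $\mathcal C_r$ is radial and orthogonal to $\mathcal C_r$. Hence it is orthogonal to $\mathcal H_r$. ∎

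To compute the first statistic, the agent treats its snapshot as the initial displacement of a wave and evaluates the solution at the center at time $\rho$. On a line, this is the mean of the readings at $\pm\rho$.

## 3 How decision reach affects the value of scope

Can we bound the benefit of a wider ball without solving its prediction problem? The next theorem does so for every covariance in our model. Write $V_\ell$ for the explained variance under $w_\ell$.

**Theorem 1 (Comparison of decisions).** *Let $C$ be any isotropic correlation function on $\mathbb R^d$ with a spectral density.*

*(a) Every Gaussian-mixture kernel satisfies*
$$\boxed{V(r)\le V(0)\,m(r),\qquad r\ge0.} \tag{6}$$

*(b) If $\ell<\ell'$, then $V_{\ell'}(r)/V_\ell(r)$ is nondecreasing in $r$.*

*(c) If $C\ge0$, then $V_\ell(r)/V_\ell(0)\to m(r)$ as $\ell\to\infty$, so (6) is sharp.*

The proof expands the target in orthogonal polynomials whose degree measures the radius. The coefficients are transition probabilities of a birth–death chain and obey the following classical inequalities [7,8]. Appendix A gives a direct proof.

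**Lemma 2 (Ordered coefficients).** *Let $\sigma$ be a probability measure on $[0,\Lambda]$ with infinite support. Let $p_k$ be its orthogonal polynomials, normalized by $p_k(0)=1$, and put $q_k(s)=\int e^{-s\lambda}p_k(\lambda)\,\sigma(d\lambda)$. For $j<k$ and $0\le s<s'$,*
$$0\le q_k(s)\le q_j(s),\qquad q_j(s)q_k(s')\ge q_k(s)q_j(s').$$

*Proof of Theorem 1.* Note first that $V(0)=(\int\hat w\,dS)^2>0$ for a Gaussian mixture.

**Step 1 (discretize the radius).** For $\delta\in\{1,\frac12,\frac14,\dots\}$, let
$$\lambda_\delta(\xi)=\frac{2-2\cos(\delta|\xi|)}{\delta^2}.$$
Its law $\sigma$ under $S$ is supported in $[0,4/\delta^2]$ and has no atoms. The polynomials in $\lambda_\delta$ of degree at most $n$ are exactly the linear combinations of $\cos(k\delta|\xi|)$, $0\le k\le n$.

Let $n(r)$ be the largest integer with $n(r)\delta<r$, and set $n(0)=0$. As $\delta$ decreases, the polynomial spaces of degree $n(r)$ increase, and their union is dense in $\mathcal C_r$.

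Put $F(\lambda)=\int e^{-s\lambda}\alpha(ds)$. The projection of $F(\lambda_\delta)$ onto the polynomial space has squared norm
$$V^\delta(r)=\sum_{k\le n(r)}\pi_kW_k^2,\qquad \pi_k=\|p_k\|^{-2}_{L^2(\sigma)},\qquad W_k=\int q_k(s)\,\alpha(ds). \tag{7}$$
Bounded convergence gives $F(\lambda_\delta)\to\hat w$ in $L^2(S)$. By Lemma 1, $V^\delta(r)\to V(r)$.

**Step 2 (part a).** The case $r=0$ is trivial, so let $r>0$. Lemma 2 gives $0\le W_k\le W_0$. Since $\pi_0=1$,
$$V^\delta(r)\le V^\delta(0)\sum_{k\le n(r)}\pi_k .$$
The last sum equals $p(0)^2/\|p\|^2$ for the polynomial $p=\sum_{k\le n(r)}\pi_kp_k$.

As in Lemma 1, for small $\varepsilon$ the function $p(\lambda_\delta(\xi))\hat\varphi(\varepsilon\xi)$ is the transform of a finite signed measure on $B_r$. That measure has total mass $p(0)$, and its double integral in (3) tends to $\|p\|^2$ as $\varepsilon\to0$. The sum is therefore at most $m(r)$. Let $\delta\to0$.

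**Step 3 (part b).** Let $\gamma$ and $\tilde\gamma$ be the gamma densities for $\ell$ and $\ell'$, with coefficients $W_k$ and $\widetilde W_k$. The ratio $\tilde\gamma/\gamma$ is increasing. For $j<k$, Lemma 2 gives
$$W_j\widetilde W_k-W_k\widetilde W_j=\iint_{s<s'}\big[q_j(s)q_k(s')-q_k(s)q_j(s')\big]\big[\gamma(s)\tilde\gamma(s')-\gamma(s')\tilde\gamma(s)\big]\,ds\,ds'\ge0 .$$
All coefficients are nonnegative, so $W_j^2\widetilde W_k^2\ge W_k^2\widetilde W_j^2$.

For $r<r'$, multiply by $\pi_j\pi_k$ and sum over $j\le n(r)<k\le n(r')$. Adding $V_\ell^\delta(r)V_{\ell'}^\delta(r)$ to both sides yields
$$V_\ell^\delta(r)\,V_{\ell'}^\delta(r')\ge V_\ell^\delta(r')\,V_{\ell'}^\delta(r).$$
Let $\delta\to0$.

**Step 4 (part c).** Shifting $w_\ell$ by $z$ changes it pointwise by a factor between $e^{-|z|/\ell}$ and $e^{|z|/\ell}$. When $C\ge0$, the ratio $h(z)/h(0)$ lies between the same bounds, so it tends to one uniformly on $B_r$. Testing (3) with each fixed $\mu$ gives $\liminf_{\ell\to\infty} V_\ell(r)/V_\ell(0)\ge m(r)$. Part (a) gives the reverse bound. ∎

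### 3.1 Broader decisions and wider views

**Corollary 1 (Monotonicity in reach).** *Under the assumptions of Theorem 1, fix any delay function and let $\ell<\ell'$. If $r$ is optimal for $w_\ell$ and $r'$ is optimal for $w_{\ell'}$, then $\min(r,r')$ is optimal for $w_\ell$ and $\max(r,r')$ is optimal for $w_{\ell'}$. In particular, $r\le r'$ if either optimum is unique.*

*Proof.* If $r'<r$, then optimality, (4), and Theorem 1(b) give
$$1\ge\frac{G_{\ell'}(r)}{G_{\ell'}(r')}\ge\frac{G_\ell(r)}{G_\ell(r')}\ge1 .$$
Both radii are then optimal for both kernels. ∎

### 3.2 Role of homogeneity

Moeller and Krishnamachari derive this monotonicity from their formula on the line and observe it numerically on four graphs [1, Sec. 5.4]. Their graph model has uncoupled loss and a fixed delay per hop. The decision matrix has rows $K_{ij}\propto e^{-\operatorname{dist}(i,j)/\ell}$ of unit Euclidean norm. The covariance is proportional to $(\kappa_s^2I+L)^{-\nu}$, where $L$ is the graph Laplacian. All agents use the same radius.

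**Proposition 1 (Reversal on a graph).** *In that model, there are a connected graph and parameter values for which tripling $\ell$ changes the unique optimal radius from one to zero.*

*Proof.* Arrange $N^6$ vertices in an $N^4\times N^2$ array, and join two vertices when they share a row or column. Join one array vertex to an end of a path with $N^6$ further vertices. Choose the delay so that $e^{-2\tau(r)/T}=(3/5)^r$.

First take identity covariance. The fresh gain $g(r)$ is then the average, over agents, of the share of squared weight within distance $r$. Before normalization, a vertex at distance $k$ has squared weight $x^k$, where $x=e^{-2/\ell}$. Passing from $x=N^{-3}$ to $x=N^{-1}$ triples $\ell$.

A path vertex at distance at least seven from the array has weight one on itself. Its total weight elsewhere is at most $2x/(1-x)+N^6x^7=o(1)$.

An array vertex has weight $o(1)$ on the path. Its weights at distances $0,1,2$ within the array are asymptotic to $1$, $N^4x$, and $N^6x^2$. They concentrate at distance one when $x=N^{-3}$ and at distance two when $x=N^{-1}$.

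Thus $(g(0),g(1),g(2))$ tends to $(\frac12,1,1)$ in the first case and $(\frac12,\frac12,1)$ in the second. The delayed gains tend to
$$(0.5,\ 0.6,\ 0.36)\qquad\text{and}\qquad(0.5,\ 0.3,\ 0.36).$$
Every larger radius has gain at most $0.216$, so the claim holds for large $N$. Fix such an $N$ and any $\nu>0$. The normalized covariance tends to the identity as $\kappa_s\to\infty$, and the strict inequalities persist for large $\kappa_s$. ∎

Broadening the decision moves the information needed by half of the agents so far away that the team no longer waits for it.

## 4 Choosing between a local reading and a wider view

From now on $\tau(r)=r/v$. For $U$ uniform on the unit sphere of $\mathbb R^d$, define
$$c_d=\frac1{\mathbb E|U_1|}=\frac{\sqrt\pi\,\Gamma(\frac{d+1}2)}{\Gamma(\frac d2)},\qquad b_d=c_d+\frac d{c_d}.$$
We bound the gain at every radius, then show that small balls attain the bounds to first order.

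### 4.1 How much can a wider view add?

**Lemma 3 (Growth bounds).** *Let $C(z)=e^{-|z|}$. For all $r\ge0$ and $y\in\mathbb R^d$,*
$$m(r)\le e^{c_dr},\qquad N_r\big(C(\cdot-y)\big)\le C(y)\,e^{b_dr/2}. \tag{8}$$

The first inequality is a special case of a theorem of Meckes [5, Theorem 1.2]. We prove both by one argument, starting from Chentsov's representation of Euclidean distance [9].

*Proof.* **Step 1 (represent distance).** Consider pairs $(u,s)$, with $u$ a unit vector and $s>0$, and the inner product
$$\langle f,g\rangle=2c_d\,\mathbb E\int_0^\infty f(U,s)g(U,s)\,ds .$$
Put $\chi_z(u,s)=\mathbf 1\{s<u\cdot z\}$. By the symmetry $U\mapsto-U$,
$$\|\chi_z-\chi_y\|^2=2c_d\,\mathbb E\big|(U\cdot z)_+-(U\cdot y)_+\big|=c_d\,\mathbb E|U\cdot(z-y)|=|z-y| .$$
Since $\chi_0=0$, it follows that
$$2\langle\chi_z,\chi_y\rangle=|z|+|y|-|z-y| . \tag{9}$$

**Step 2 (exponentiate).** The kernel $e^{2\langle f,g\rangle}$ is positive definite by the Schur product theorem. Hence there are Hilbert-space vectors $E(f)$ with $\langle E(f),E(g)\rangle=e^{2\langle f,g\rangle}$. By (9), the vectors $\Phi_z=e^{-|z|}E(\chi_z)$ have inner products $C(z-y)$. Applying Cauchy–Schwarz to $\int\Phi_z\,\mu(dz)$ and $E(g)$ gives
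$$N_r\big(z\mapsto e^{2\langle\chi_z,g\rangle-|z|}\big)\le e^{\|g\|^2}. \tag{10}$$

Take $g=\frac12\mathbf 1\{s<r\}$. Then $2\langle\chi_z,g\rangle=|z|$ on $B_r$, and $\|g\|^2=c_dr/2$. This proves the first inequality.

**Step 3 (an off-center target).** For $y=0$, take $g=0$. Otherwise let $e=y/|y|$ and define
$$H(u)=\mathbf 1\{u\cdot e>0\},\qquad A(u)=\frac12+\frac d{2c_d}\,u\cdot e,\qquad g=\mathbf 1\{s<r\}\,(\chi_y-H+A).$$
For $|z|\le r$, the function $\chi_z$ vanishes when $s\ge r$. Replacing $y$ by $Me$ in (9) and letting $M\to\infty$ gives
$$2\langle\chi_z,\mathbf 1\{s<r\}H\rangle=|z|+e\cdot z .$$
Because $\mathbb E[(U\cdot z)_+(U\cdot e)]=(e\cdot z)/(2d)$, the same identity holds with $A$ in place of $H$. Thus $\langle\chi_z,g\rangle=\langle\chi_z,\chi_y\rangle$ on $B_r$, and the function in (10) equals $C(z-y)/C(y)$ there.

The difference $D=H-\chi_y$ takes only the values zero and one, and $A\ge\frac12$ wherever $D=1$. Consequently
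$$(A-D)^2=A^2-D(2A-1)\le A^2 .$$
Therefore
$$\|g\|^2\le2c_dr\,\mathbb E[A(U)^2]=2c_dr\Big(\frac14+\frac d{4c_d^2}\Big)=\frac{b_dr}2,$$
and (10) gives the second inequality. ∎

### 4.2 What does a small ball achieve?

**Lemma 4 (First-order gain).** *Let $C$ be an exponential mixture. For every integrable $w$, as $r\downarrow0$,*
$$V(r)\ge h(0)^2+r\,\frac{c_d}{\ell_s}\,h(0)^2-o(r). \tag{11}$$
*If also $\int|\xi||\hat w|\,dS<\infty$, then*
$$V(r)\ge h(0)^2+r\Big[\frac{c_d}{\ell_s}\,h(0)^2+\frac{d\,\ell_s}{c_d}\,|\nabla h(0)|^2\Big]-o(r). \tag{12}$$

*Proof.* Put $J(r)=\int\sin^2(r|\xi|)\,S(d\xi)$, and write $J_1$ for this function when $C(z)=e^{-|z|}$. In that case $|\xi|$ has density $\frac{2c_d}\pi\omega^{d-1}(1+\omega^2)^{-(d+1)/2}$. Hence, as $r\downarrow0$,
$$\frac{J_1(r)}r=\frac{2c_d}\pi\int_0^\infty\frac{\sin^2x}{x^2}\Big(\frac{x^2}{x^2+r^2}\Big)^{(d+1)/2}dx\ \uparrow\ c_d .$$
For the mixture (1), $J(r)=\int J_1(\kappa r)\,\Pi(d\kappa)$. Monotone convergence gives $J(r)/r\to c_d/\ell_s$.

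Use the statistics (5) with $\rho=r$. The first has variance $1-J(r)$. For any $M>0$, its covariance with $x^\star$ differs from $h(0)$ by at most
$$2\int|\hat w|\sin^2(r|\xi|/2)\,dS\le\tfrac12r^2M^2\|w\|_1+2J(r/2)\sup_{|\xi|>M}|\hat w(\xi)| .$$
Since $\hat w$ vanishes at infinity and $M$ is arbitrary, the difference is $o(r)$. This statistic explains the variance $(h(0)+o(r))^2/(1-J(r))$, which proves (11).

The second statistic is orthogonal to the first by parity and has variance $J(r)/d$. Under the extra hypothesis, dominated convergence shows that its covariance with $x^\star$ is $r\,e\cdot\nabla h(0)+o(r)$. Choose $e$ along $\nabla h(0)$ and add the two explained variances. ∎

### 4.3 The two thresholds

**Theorem 2 (Threshold in every dimension).** *Let $C$ be an exponential mixture, $w$ a Gaussian mixture, and $\tau(r)=r/v$. For every $r\ge0$,*
$$G(r)\le G(0)\exp\Big[\Big(\frac{c_d}{\ell_s}-\frac2{vT}\Big)r\Big]. \tag{13}$$
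*Looking outward pays if and only if*
$$\boxed{vT>\frac{2\ell_s}{c_d}.} \tag{14}$$

*Proof.* Let $\mu$ be a signed measure on $B_r$ with total mass one. Rescaling the first inequality in (8) and applying Jensen's inequality gives
$$\iint C(z-y)\,\mu(dz)\mu(dy)\ge\int e^{-c_d\kappa r}\,\Pi(d\kappa)\ge e^{-c_dr/\ell_s}.$$
Thus $m(r)\le e^{c_dr/\ell_s}$. Equations (4) and (6) yield (13), so no radius improves on zero when (14) fails.

Conversely, (11) gives
$$\frac{G(r)}{G(0)}\ge1+\Big(\frac{c_d}{\ell_s}-\frac2{vT}\Big)r-o(r).$$
Under (14), this exceeds one for small $r>0$. ∎

Within these classes, neither the reach of the decision nor the tail of the covariance affects whether looking outward pays. The spatial model enters only through its dimension and the slope of the covariance at the origin.

An asymmetric decision can also benefit from the local gradient of the field. The next result gives the exact limit of that benefit for nonnegative weights.

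**Theorem 3 (Threshold over all nonnegative weights).** *Let $C(z)=e^{-|z|/\ell_s}$ and $\tau(r)=r/v$. Every nonnegative integrable kernel satisfies (13) with $b_d$ in place of $c_d$. A nonnegative kernel for which looking outward pays exists if and only if*
$$\boxed{vT>\frac{2\ell_s}{c_d+d/c_d}.} \tag{15}$$

*Proof.* Rescale lengths so that $\ell_s=1$. Since $h=\int w(y)\,C(\cdot-y)\,dy$, definition (3) and Lemma 3 give
$$N_r(h)\le e^{b_dr/2}\int w(y)C(y)\,dy=e^{b_dr/2}\,h(0).$$
This proves the bound and the necessity of (15).

For sufficiency, let $w$ be a Gaussian density centered at some $y\ne0$. Then (12) applies. The function $C$ is Lipschitz and is continuously differentiable away from the origin. As the variance of $w$ tends to zero, it follows that
$$\frac{|\nabla h(0)|}{h(0)}\to\frac{|\nabla C(y)|}{C(y)}=1 .$$
The bracket in (12), divided by $h(0)^2$, therefore tends to $b_d$. Under (15), it exceeds $2/(vT)$ for a sufficiently narrow kernel. For that kernel, a small positive radius beats zero. ∎

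Some restriction on the weights is necessary. If $w$ is a partial derivative of a centered Gaussian density, then $h(0)=0$ and $\nabla h(0)\ne0$. By (12), looking outward then pays at every speed.

### 4.4 The optimal radius in three dimensions

In space, the exponential model can be solved at every radius.

**Proposition 2 (Three-dimensional gain curve).** *Let $d=3$, $C(z)=e^{-|z|/\ell_s}$, $w=w_{\ell_c}$, and $\tau(r)=r/v$. Then*
$$\frac{V(r)}{V(0)}=1+\frac2{\ell_s}\int_0^r\Big[1+\frac s2\Big(\frac1{\ell_s}+\frac1{\ell_c}\Big)\Big]^2e^{-2s/\ell_c}\,ds . \tag{16}$$
*The optimal radius is unique. It is zero when $vT\le\ell_s$. Otherwise it is the unique solution of $V'(r)/V(r)=2/(vT)$.*

*Proof.* Appendix B derives (16). Take $\ell_s=1$ and set $\beta=1/\ell_c$, $Y=V'/V$, and
$$Z=\frac{V''}{V'}=\frac{2(1+\beta)}{2+(1+\beta)r}-2\beta .$$
Then $Y'=Y(Z-Y)$, $Z'<0$, and $Y(0)=2>1-\beta=Z(0)$.

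At a first zero of $Y-Z$, its derivative would be $-Z'>0$. This is impossible for a function that is positive just before that zero. Hence $Y>Z$ everywhere, and $Y$ is strictly decreasing. Since $V'\to0$, its limit is zero. The claims follow from $(\log G)'=Y-2/(vT)$. ∎

## 5 Numerical Illustrations

All entries below are evaluations of the preceding formulas.

### 5.1 How much does dimension lower the threshold?

The table lists the critical value of $vT/\ell_s$ for exponential covariance.

| Dimension | $c_d$ | Each Gaussian-mixture kernel | Infimum over nonnegative kernels |
|---|---|---|---|
| 1 | $1$ | $2$ | $1$ |
| 2 | $\pi/2$ | $4/\pi\approx1.273$ | $4\pi/(\pi^2+8)\approx0.703$ |
| 3 | $2$ | $1$ | $4/7\approx0.571$ |
| $d\to\infty$ | $\sim\sqrt{\pi d/2}$ | $\approx1.596/\sqrt d$ | $\approx0.975/\sqrt d$ |

For exponential weights, the line criterion overstates the required speed by 57% in the plane and by a factor of two in space.

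### 5.2 What is lost by applying the line criterion in space?

Set $vT=2\ell_s$, where the line model selects the local reading for every reach. In three dimensions, Proposition 2 gives the following optima.

| $\ell_c/\ell_s$ | $r^\star/\ell_s$ | $G(r^\star)/G(0)$ |
|---|---|---|
| $1$ | $0.40$ | $1.18$ |
| $4$ | $0.79$ | $1.36$ |
| $\to\infty$ | $1.20$ | $1.54$ |

The radius grows with the reach, as Corollary 1 requires. As a further check, with $\ell_s=1$ and $\ell_c\to\infty$, equation (16) tends to $1+2r+r^2+r^3/6$. This is the magnitude of the three-dimensional ball found by Barceló and Carbery [10], in agreement with Theorem 1(c).

## 6 Related Work

### 6.1 Scope and Delay in Networked Decisions

The closest work is [1]. We take from it the snapshot model and the threshold question. Its Theorem 3 gives the threshold, an explicit radius, and monotonicity in reach for exponential covariance and weights on a line. Its treatment of other geometries is numerical. The factorization (4) goes back to Marschak and Radner [6]. Ballotta, Jovanović, and Schenato [11] study scope-dependent delay in feedback control, where actions affect the state.

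### 6.2 Magnitude and Distance Energy

Hinrichs, Nickolas, and Wolf [3] proved that $c_d$ is the supremum of $\iint|z-y|\,d\mu\,d\mu$ over signed measures of mass one on the unit ball. Carando, Galicer, and Pinasco [12] extended this to ellipsoids. The nearly extremal measures have one-dimensional marginals that concentrate at $\pm1$, and the first statistic in (5) is the Fourier form of that construction.

Meckes identified $c_d$ as the initial slope of magnitude for odd-dimensional balls [4] and proved the first inequality in (8) for general convex bodies [5]. In our terms, these results concern a constant function $h$, which is the limit of infinite reach. Theorem 1 transfers the bound to targets of finite reach. Theorem 3 shows that such a transfer fails for general nonnegative weights and identifies the constant that replaces $c_d$.

### 6.3 Isotropic Prediction and Total Positivity

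Reducing isotropic prediction to a one-dimensional problem is classical. It underlies Matheron's turning bands [13], Yadrenko's treatment of extrapolation [14], and the estimation algorithm of Levy and Tsitsiklis [15]. The expansion (7) is a discrete counterpart of Krein's string method [16]. Appendix B follows the spherical-average approach used for Lévy's Brownian motion [17].

The link between orthogonal polynomials and birth–death chains is due to Karlin and McGregor [7]. Step 3 of Theorem 1 uses Karlin's composition formula [8], and Corollary 1 is then a standard monotone comparative statics argument [18]. We are not aware of an earlier statement of Theorem 1, of the second inequality in (8), or of the thresholds beyond the case treated in [1].

## 7 Discussion and Conclusions

**What the results show.** The sharp transition in [1] persists without the spatial Markov property, and its location depends on dimension. For exponential covariance, changing the nonnegative weights can lower the threshold by at most the factor $1+d/c_d^2$. Monotonicity in reach holds for all isotropic fields with a spectral density, but it can fail when agents have different neighborhoods.

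**Scope and limitations.** We assume Gaussian states, one coherence time, uncoupled squared loss, and a common timestamp within each snapshot. The regret lower bounds also apply to any set of sensors inside the ball. The improvements above threshold can be achieved with finitely many readings, because finite combinations are dense in $\mathcal H_r$. However, the readings are noiseless and their positions may be chosen freely, so a fixed sparse deployment may need a higher speed.

**Open extensions.** We have not determined whether (14) holds for every radially nonincreasing kernel. For the exponential model, uniqueness of the optimal radius is established only for $d=1$ in [1] and $d=3$ here. Thresholds for coupled losses also remain open.

**Design implication.** In a planar field with exponential covariance, the local reading is the best snapshot for every nonnegative weighting when $vT\le0.70\,\ell_s$. When $vT\ge1.28\,\ell_s$, equation (11) shows that a wider snapshot is better for every such weighting. Between the two exact thresholds, the answer depends on the decision.

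**AI use statement.** This paper, including its proofs, was produced by an AI system.

## Appendix A. Ordering the polynomial coefficients

*Proof of Lemma 2.* **Step 1 (a stochastic matrix).** The zeros of $p_k$ lie in $(0,\Lambda)$. The normalization $p_k(0)=1$ is therefore possible, and the leading coefficient has sign $(-1)^k$. Write the three-term recurrence as
$$-\lambda p_k=a_k^+p_{k+1}-a_kp_k+a_k^-p_{k-1},\qquad a_0^-=0 .$$
Comparing leading coefficients gives $a_k^+>0$. For $k\ge1$, taking the inner product with $p_{k-1}$ gives $a_k^-\|p_{k-1}\|^2=a_{k-1}^+\|p_k\|^2>0$. Setting $\lambda=0$ gives $a_k=a_k^++a_k^-$. Also $a_k=\langle\lambda p_k,p_k\rangle/\|p_k\|^2\le\Lambda$.

For $0<\varepsilon\le1/(2\Lambda)$, it follows that
$$(1-\varepsilon\lambda)p_k=\sum_jP_{kj}p_j,$$
where $P$ is a tridiagonal stochastic matrix with diagonal entries at least $\frac12$. With $\mathbf e=(1,0,0,\dots)^\top$, induction gives
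$$\int(1-\varepsilon\lambda)^np_k\,d\sigma=(P^n\mathbf e)_k\ge0 . \tag{A.1}$$

**Step 2 (nonnegative minors).** For $i<i'$ and $j<j'$, consider the minor $P_{ij}P_{i'j'}-P_{ij'}P_{i'j}$. The subtracted product vanishes unless $j=i$ and $j'=i'=i+1$. In that case it is at most $\frac14$, while the first product is at least $\frac14$. Every such minor is thus nonnegative.

Write $x\preceq y$ if $x_jy_k\ge x_ky_j$ for all $j<k$. By the Cauchy–Binet formula, $x\preceq y$ implies $Px\preceq Py$. All sums involved are finite because $P$ is tridiagonal.

**Step 3 (iterate and take limits).** We have $\mathbf e\preceq y$ for every nonnegative sequence $y$. For $n\le n'$, apply $P^n$ with $y=P^{n'-n}\mathbf e$ and with $y=\mathbf 1$ to obtain
$$P^n\mathbf e\preceq P^{n'}\mathbf e,\qquad P^n\mathbf e\preceq\mathbf 1 .$$
Take $n=\lfloor s/\varepsilon\rfloor$ and $n'=\lfloor s'/\varepsilon\rfloor$, and let $\varepsilon\to0$ in (A.1). This gives $q(s)\ge0$, $q(s)\preceq q(s')$, and $q(s)\preceq\mathbf 1$, which are the stated inequalities. ∎

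## Appendix B. The three-dimensional calculation

We prove (16) with $\ell_s=1$. The general case follows by rescaling.

**Step 1 (spherical averages).** Let $X(\rho)$ be the mean of the field over the sphere of radius $\rho$, with $X(0)=\theta(0)$. The rotation-averaging argument in Lemma 1 shows that a radial target has the same projection onto the readings in $B_r$ as onto $\{X(\rho):\rho\le r\}$.

For $0<\rho\le\rho'$, the distance between independent uniform points on the two spheres has density $x/(2\rho\rho')$ on $[\rho'-\rho,\rho'+\rho]$. With $k(x)=(1+x)e^{-x}$, this gives
$$\mathbb E[X(\rho)X(\rho')]=\frac{k(\rho'-\rho)-k(\rho'+\rho)}{2\rho\rho'} .$$

**Step 2 (innovations).** Direct integration gives
$$k(\rho'-\rho)=4\int_{-\infty}^\rho(\rho-s)(\rho'-s)e^{-(\rho+\rho'-2s)}\,ds .$$
The part of this expression with $s<0$ equals $2\rho\rho'e^{-\rho-\rho'}+k(\rho+\rho')$. Comparing covariances, we see that $X$ has the law of
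$$X(\rho)=e^{-\rho}\zeta+\sqrt2\int_0^\rho\Big(1-\frac s\rho\Big)e^{-(\rho-s)}\,d\mathcal B_s ,$$
where $\zeta$ is standard normal and $\mathcal B$ is an independent Brownian motion. Moreover,
$$\big(\rho e^\rho X(\rho)\big)'=\zeta+\sqrt2\int_0^\rho e^s\,d\mathcal B_s .$$
Observing $X$ on $[0,r]$ is therefore equivalent to observing $\zeta$ together with $\mathcal B$ on $[0,r]$.

**Step 3 (the target).** Put $\beta=1/\ell_c$ and $b=1+\beta$. Up to a constant factor, $x^\star=\int_0^\infty\rho^2e^{-\beta\rho}X(\rho)\,d\rho$. Exchanging the order of integration shows that this integral equals
$$\frac2{b^3}\Big[\zeta+\sqrt2\int_0^\infty\Big(1+\frac{bs}2\Big)e^{-\beta s}\,d\mathcal B_s\Big].$$
Conditioning on the ball truncates the stochastic integral at $r$. Taking variances gives
$$\frac{V(r)}{V(0)}=1+2\int_0^r\Big(1+\frac{bs}2\Big)^2e^{-2\beta s}\,ds,$$
which is (16). ∎
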